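\documentclass{article}
\usepackage{amsthm,amssymb,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\kick}{\mathsf{K}}
\newcommand{\drift}{\mathsf{S}}

\title{Upper and lower bounds on the capacity gain from small distance-dependent second dispersion in the sampled nonlinear fiber channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the nonlinear Schr\"odinger channel with additive Gaussian noise on a time grid of $M$ samples, with the three-point second derivative. We ask how much information a small second dispersion can add if it may depend on the distance. Let $\mu=\gamma LP\ge1$ be the nonlinear phase, and let $\varepsilon\le1$ bound the dimensionless integral of $|\beta(z)|$ along the fiber. We prove that in the intermediate power range no dispersion map gains more than $\frac12\ln(1+\varepsilon\mu)+2\ln\ln(\mu+2)+O(1)$ nats per sample over the nondispersive channel. For $M\ge2$ and any $\delta>0$ we construct maps that gain $\frac12(1-\frac1M)\ln(1+\varepsilon\mu)-\delta\ln\mu-c(M,\delta)$. Thus an arbitrarily small total dispersion can replace the $\log\log P$ growth of the capacity by $\log P$ growth, and the best coefficient tends to $1/2$ as $M$ grows. If the dispersion must be small at every point, the coefficient is still at least $\frac13(1-\frac1M)$. The maps are tuned to $P$ and $M$, and the input signals fill the band of the grid.
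\end{abstract}

\section{Introduction}

A linear channel with signal power $P$ and Gaussian noise of power $N$ carries $\ln(1+R)$ nats per complex sample, where $R=P/N$ is the signal-to-noise ratio \cite{shannon}. In an optical fiber of length $L$ the signal obeys the nonlinear Schr\"odinger equation (NLSE)
\begin{equation}\label{nlse}
\partial_z\psi+i\beta\,\partial_t^2\psi-i\gamma|\psi|^2\psi=\eta(z,t),
\end{equation}
with second dispersion $\beta$, Kerr nonlinearity $\gamma$ and noise $\eta$. The Kerr term converts amplitude noise into phase noise \cite{gm}, and part of the information is lost.

At $\beta=0$ this loss is well understood \cite{mecozzi,turitsyn,terekhov}. Put $\mu=\gamma LP$. In the intermediate power range $N\ll P\ll(N\gamma^2L^2)^{-1}$ and for $\mu\gg1$, the capacity per sample found in \cite{terekhov} is
\begin{equation}\label{loglog}
C=\ln\frac1{\gamma LN}+\ln\ln\mu+O(1).
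\end{equation}
The nondispersive channel has also served as a model of weak dispersion management with zero average dispersion \cite{turitsyn}.

Less is known for $\beta\ne0$. With distributed noise, the best general upper bound that we know of is the linear one, $\ln(1+R)$ \cite{kyk}. For the sampled channel, intensity modulation achieves $\frac12\ln R+O(1)$ at high power \cite{sy}. There are also expansions in the nonlinearity \cite{trt} and low-noise expressions in terms of scattering data \cite{km}.

Reznichenko and Guba \cite{rg} calculated the first correction in $\beta$ to the mutual information at arbitrary nonlinearity. For $\beta>0$ and a sufficiently wide receiver band their correction is positive and grows linearly with $\mu$. This suggests the question studied here: what is the largest gain that a given small amount of dispersion can produce?

We answer it for the sampled channel, allowing any input and any distribution $\beta(z)$ of the dispersion along the fiber. Let $\varepsilon\le1$ bound the dimensionless integral of $|\beta(z)|$. In the intermediate power range, with $\mu\ge1$, the best capacity per sample is
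\begin{equation}\label{main}
C\simeq\ln\frac1{\gamma LN}+\frac12\ln(1+\varepsilon\mu).
\end{equation}
For frames of $M\ge2$ samples the error in \eqref{main} is at most $(\delta+\frac1{2M})\ln\mu+c(M,\delta)$, for any $\delta>0$. At fixed $N$ and $\varepsilon>0$, the upper bound halves the growth rate allowed by \cite{kyk}. The lower bound shows that \eqref{loglog} does not survive optimization over arbitrarily weak dispersion maps. Neither bound uses an expansion in $1/R$.

Our setting differs from that of \cite{rg}, where $\beta$ is constant, the input varies slowly, and the noise band is wider than the receiver band. We use one grid for the signal, the noise and the receiver, as in \cite{kyk,sy}. On this grid the upper bound also covers constant $\beta$, slow inputs and any filtering of the output. The lower bounds need a variable $\beta(z)$ and inputs that fill the band.

The upper bound adapts the hypocoercive functionals of H\'erau and Villani \cite{herau,villani}. The lower bounds borrow from accelerator optics the idea of a high-order achromat, a cell whose transfer map is the identity to a high order \cite{wb}, and the factorization of symplectic maps into kicks \cite{dragt,bt}. To build such a cell from the single function $\beta(z)$ we use the saturation method of control theory \cite{as}. That method was applied to mechanical systems on a torus in \cite{kps}.

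Section 2 defines the channel and states the bounds, and Section 3 proves the upper bound. Section 4 estimates the mutual information for a periodic dispersion map, and Section 5 constructs the required maps. Three lemmas are proved in Appendices A, B and C.

\section{Model of the channel}

\subsection{Propagation of the signal}

We take $M$ samples with spacing $\delta_t$ and replace $\partial_t^2$ by the three-point difference with zero boundary values. We measure $z$ in units of $L$ and $\psi$ in units of $\sqrt P$. A common phase rotation removes the diagonal part of the difference operator, and \eqref{nlse} becomes
\begin{equation}\label{sde}
d\psi_j=i\left[\mu|\psi_j|^2\psi_j+b(z)(\psi_{j+1}+\psi_{j-1})\right]dz+\sigma\,dW_j,\qquad 0\le z\le1.
\end{equation}
Here $j=1,\dots,M$, $\psi_0=\psi_{M+1}=0$ and $\sigma=R^{-1/2}$. The $W_j$ are independent complex Wiener processes with $\langle|W_j(z)|^2\rangle=z$. The \emph{dispersion map} $b=-\beta L/\delta_t^2$ is any smooth real function of $z$. For $\delta_t=2\pi/W_d$, it equals the expansion parameter $\beta LW_d^2$ of \cite{rg} up to a numerical factor. We always assume $R\ge1$ and $\mu\ge1$.

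\subsection{Receiver model and input signal}

The input $X=\psi(0)$ is independent of the noise and satisfies $\langle|X|^2\rangle\le M$, where $|\cdot|$ is the Euclidean norm. The receiver observes $Y=\psi(1)$. Let $C[b]=\sup I(X;Y)/M$ be the capacity per sample for independent frames. We consider two constraints on the dispersion:
\[
C_1(\varepsilon)=\sup\Big\{C[b]:\int_0^1|b|\,dz\le\varepsilon\Big\},\qquad
C_\infty(\varepsilon)=\sup\big\{C[b]:\max|b|\le\varepsilon\big\}.
\]
Clearly $C_\infty\le C_1$.

\subsection{The bounds on the capacity}

Define
\begin{equation}\label{cstar}
C_*(\varepsilon)=\ln R+\frac12\ln\left(\frac{1+\varepsilon\mu}{\mu^2}+\frac1R\right).
\end{equation}
For $\mu^2\le R$ this equals the right-hand side of \eqref{main} to within $\frac12\ln2$, because $R/\mu=1/(\gamma LN)$.

\begin{theorem}\label{t1}
There is an absolute constant $c$ such that, for all $M\ge1$, $R\ge1$, $\mu\ge1$ and $\varepsilon\ge0$,
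\[
C_1(\varepsilon)\le C_*(\varepsilon)+2\ln\ln(\mu+2)+c.
\]
\end{theorem}

\begin{theorem}\label{t2}
Let $M\ge2$ and $\delta>0$. For all $R\ge1$, $\mu\ge1$ and $0\le\varepsilon\le\mu$,
\[
C_1(\varepsilon)\ge C_*(\varepsilon)-\frac{\ln(1+\varepsilon\mu)}{2M}-\delta\ln\mu-c(M,\delta).
\]
\end{theorem}

\begin{theorem}\label{t3}
Let $M\ge2$ and $\delta>0$. For all $R\ge1$, $\mu\ge1$ and $0\le\varepsilon\le1$,
\[
C_\infty(\varepsilon)\ge\ln\frac R\mu+\frac13\Big(1-\frac1M\Big)\ln(1+\varepsilon^2\mu)-\delta\ln\mu-c(M,\delta).
\]
\end{theorem}

The constants do not depend on $R$. The bounds therefore also hold in the limit $R\to\infty$ at fixed $\mu$, which is the limit taken in \cite{rg}.

\section{Conditional probability density and the upper bound}

In this section and in Appendix A, $c$ denotes absolute constants.

\subsection{Fisher information of the conditional density}

Let $p_z(\psi)$ be the density of $\psi(z)$ given $X$, and let $\mathcal V$ be the drift in \eqref{sde}. This drift preserves the volume and the norm. Hence
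\begin{equation}\label{fp}
\partial_zp+\mathcal V\cdot\nabla p=\frac{\sigma^2}4\nabla^2p,
\end{equation}
and $|\psi(z)|$ has the same distribution as $|X+\sigma W(z)|$. The tails are thus Gaussian, while the coefficients of \eqref{fp} are polynomial in $\psi$. By interior parabolic estimates, $p_z$ is a positive Schwartz function, locally uniformly in $z>0$.

We regard $v=\nabla\ln p$ as a vector in $\mathbb C^M$. The conditional entropy $h(z)=h(\psi(z)|X)$ satisfies
\begin{equation}\label{debruijn}
\frac{dh}{dz}=\frac{\sigma^2}4\langle|v|^2\rangle,\qquad h(z)\ge M\ln(\pi e\sigma^2z).
\end{equation}
The identity follows from \eqref{fp}. The inequality is the bound of \cite{kyk}. Here it follows, for each $X$, from the identity and Stam's inequality $e^{h/M}\langle|v|^2\rangle\ge4\pi eM$ in $\mathbb R^{2M}$ \cite{stam}.

Put
\[
r_j=|\psi_j|,\qquad \bar\psi_jv_j=x_j+iy_j,\qquad w_j=\Big(1+\sum_k2^{-|j-k|}r_k^2\Big)^{-1}.
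\]
Thus $y_j$ is the derivative of $\ln p$ with respect to the phase of $\psi_j$. The next lemma, proved in Appendix A, says that the Kerr term smooths $p$ along the phases on any interval that contains little dispersion.

\begin{lemma}\label{l1}
Let $1\le\Lambda\le1/\sigma$. Let $[z_0,z_1]\subset(0,1]$ have length $\tau=4\Lambda/\mu$, and let $\Lambda\int_{z_0}^{z_1}|b|\,dz\le1$. Then
\[
\sum_j\left\langle w_j|v_j|^2+\Lambda^2w_j^3r_j^2y_j^2\right\rangle_{z=z_1}\le\frac c\tau\int_{z_0}^{z_1}\langle|v|^2\rangle\,dz.
\]
\end{lemma}

\subsection{The upper bound on the mutual information}

We now prove Theorem \ref{t1}. Let
\[
n=\Big\lceil\sqrt{1+\varepsilon\mu+\sigma^2\mu^2}\,\Big\rceil,\qquad\Lambda=\frac\mu{8n},\qquad H=h(1)-h(1/2).
\]
Then $\sigma\Lambda\le1$ and $\ln(R/\Lambda)\le C_*+\ln16$. From $h(Y)\le M\ln(\pi e(1+\sigma^2))$ and \eqref{debruijn} we get
\[
I(X;Y)\le M\ln(4R)-H.
\]
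This proves the theorem if $\Lambda\le3$ or $H\ge M\ln\Lambda$. Assume that neither holds.

Divide $[1/2,1]$ into $n$ intervals of length $\tau=1/(2n)=4\Lambda/\mu$. At least one of them, $[z_0,z_1]$, has both $\int|b|\le3\varepsilon/n$ and $h(z_1)-h(z_0)\le3H/n$. Lemma \ref{l1} applies to it, with a right-hand side of at most $cM\sigma^{-2}\ln\Lambda$.

From now on $z=z_1$, and $[\,\cdot\,]$ denotes the expectation averaged over $j$. We have $[r^2]\le2$ and $[1/w]\le7$. Put $\xi_j=w_j^{3/2}(|v_j|+\Lambda r_j|y_j|)$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{moments}
[\,|v|\,]+[\xi]\le c\,\sigma^{-1}\sqrt{\ln\Lambda}.
\end{equation}

Let $\mathsf E_j$ be the expectation given $X$ and all $\psi_k$ with $k\ne j$. Let $\mathsf E_j'$ be the expectation given $r_j$ as well. A smooth decaying density $f$ on the plane satisfies
\[
\int_0^{2\pi}f(re^{i\theta})\,r\,d\theta\le\int_{|\psi|>r}|\nabla f|,
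\]
so the conditional density of $r_j$ is at most $\mathsf E_j|v_j|$. A density on the circle exceeds its mean by at most half of its total variation. So the conditional density of the phase of $\psi_j$ is at most $(1+\pi\mathsf E_j'|y_j|)/(2\pi)$.

The quantity $I(X;\psi(z_1))$ is at most the mean relative entropy of $p_{z_1}$ with respect to any fixed distribution. We take the product of the measures $\nu(r)\,dr\,d\theta/2\pi$, where $\nu$ is a probability density. By data processing, and because conditioning reduces entropy,
\begin{equation}\label{dual}
I(X;Y)\le\sum_j\left\langle\ln\mathsf E_j|v_j|+\ln(1+\pi\mathsf E_j'|y_j|)-\ln\nu(r_j)\right\rangle.
\end{equation}
Since $|y_j|\le r_j|v_j|$, we have $|y_j|\le w_j^{-3/2}\xi_jr_j/(1+\Lambda r_j^2)$. Therefore
\[
1+\pi\mathsf E_j'|y_j|\le w_j^{-3/2}(1+\pi\sigma\mathsf E_j'\xi_j)\,m(r_j),\qquad m(r)=1+\frac r{\sigma(1+\Lambda r^2)}.
\]
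Choose $\nu=me^{-r^2}/Z$. The normalization factor satisfies
\[
Z\le1+\frac{1+\ln(1+\Lambda)}{2\sigma\Lambda}\le\frac{c\ln\Lambda}{\sigma\Lambda}.
\]
Now Jensen's inequality, \eqref{moments} and \eqref{dual} give
\begin{align*}
\frac{I(X;Y)}M&\le\ln[\,|v|\,]+\ln(1+\pi\sigma[\xi])+\frac32\ln[1/w]+[r^2]+\ln Z\\
&\le\ln\frac R\Lambda+2\ln\ln\Lambda+c.
\end{align*}
This proves Theorem \ref{t1}.

\section{Mutual information for a periodic dispersion map}

From here on $M\ge2$ and $\delta>0$ are fixed. Constants may depend on them, but not on $R$, $\mu$ or $\varepsilon$.

\subsection{The nondispersive channel}

We need the following known estimate in a uniform form:
\begin{equation}\label{zero}
C[0]\ge\max\Big\{\frac12\ln R,\ \ln\frac R\mu\Big\}-c.
\end{equation}
At $b=0$ each sample equals $(X+\sigma\widetilde W(z))\exp(i\mu\int_0^z|X+\sigma\widetilde W|^2)$, where $\widetilde W$ is a Wiener process \cite{mecozzi}. Take $|X|$ uniform on $[1/2,1]$ and an independent uniform phase. The statistics $|Y|$ and $\arg Y-\mu|Y|^2$ recover the amplitude and the phase with mean absolute errors at most $c\sigma$ and $c\min(1,\mu\sigma)$. The entropy of a real variable is at most the logarithm of its mean absolute value plus a constant. This gives \eqref{zero}, with an absolute constant.

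\subsection{Canonical variables}

Put $s=\mu z$ and $B(s)=b(s/\mu)/\mu$. For a vector $J$ of positive reference intensities define
\[
\Delta_j=J_{j+1}-J_j,\qquad g_j=\sqrt{J_jJ_{j+1}},\qquad 1\le j<M.
\]
Let $J_j^*=\frac14+\frac{j^2}{2M^2}$. Its differences $\Delta_j^*$ are positive and distinct. Fix a small closed box $\mathcal B$ centered at $J^*$, and disjoint open intervals $U_j\subset(0,1)$ such that $\Delta_j\in U_j$ on $\mathcal B$.

For a small parameter $\kappa$ write $\psi_j=\sqrt{I_j}\,e^{i\theta_j}$ with
\[
I=J+\kappa p,\qquad\theta=Js+\vartheta^*+\vartheta,\qquad u_j=\vartheta_{j+1}-\vartheta_j.
\]
The offsets $\vartheta^*$ depend on $J$ but not on $s$, and we denote their differences by $u_j^*$. Without noise, \eqref{sde} is the Hamiltonian system $d\vartheta/ds=\partial_p\mathcal H$, $dp/ds=-\partial_\vartheta\mathcal H$ with
\begin{equation}\label{ham}
\mathcal H=\frac\kappa2|p|^2+\frac{2B(s)}\kappa\sum_{j<M}\sqrt{I_jI_{j+1}}\,\cos(u_j+u_j^*+\Delta_js).
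\end{equation}
The variables $x=(u,p)\in\mathbb R^{2M-1}$ obey closed equations, and their flow preserves volume.

Fix a positive integer $q$ and a positive $T\in q^{-1}\mathbb Z$. Let $B$ have period $T/\kappa$. We call one period a \emph{cell}. The fiber contains $K=\lceil\mu\kappa/T\rceil$ cells, the last of which may be incomplete. If
\begin{equation}\label{lattice}
J\in2\pi q\kappa\,\mathbb Z^M,
\end{equation}
then \eqref{ham} is periodic in $s$, so all complete cells act on $x$ by the same map $F$.

Without dispersion, an error in $p$ shifts the phases again in every cell, and the shifts add up. We shall use the dispersion to make $F$ almost the identity for many points of the lattice \eqref{lattice} at once. This reduces the error of the relative phases by a factor of order $K$.

\subsection{The input signal and the transmission rate}

Let $\rho=\rho_0\mu^{-\delta/4}$ and $\kappa\le c_0\rho$, where $\rho_0$ and $c_0$ are small positive constants.

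\begin{lemma}\label{l2}
Let $\kappa\ge1/\mu$. Suppose that for every $J$ in \eqref{lattice} with $|J-J^*|\le\rho$, the noiseless flow has two properties on the ball $|x|\le3\rho$.
\begin{enumerate}
\item[(a)] Over any initial part of a cell, the increments of $(\vartheta,p)$ and their first two derivatives in $x$ are bounded by a constant.
\item[(b)] $F-\id$ and its first two derivatives have norms at most $\rho/(2K)$.
\end{enumerate}
Then, for small enough $\rho_0$ and $c_0$,
\begin{equation}\label{rate}
\max\{C[b],C[0]\}\ge\ln(\kappa R)-\frac{\ln(1+\mu\kappa)}M+3\ln\rho-c.
\end{equation}
\end{lemma}

For $\kappa<1/\mu$, the bound \eqref{rate} holds for $C[0]$ alone, by \eqref{zero}.

\begin{proof}
Put $\zeta=\sigma/\kappa$. If $\zeta>\rho^2$, then $\ln(\kappa R)+3\ln\rho\le\frac12\ln R$ and \eqref{zero} suffices. So let $\zeta\le\rho^2$.

Choose the input uniformly from the set $\mathcal M$ of triples
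\[
J\in2\pi q\kappa\mathbb Z^M,\qquad x\in\zeta\mathbb Z^{2M-1},\qquad\vartheta_1\in K\zeta\mathbb Z
\]
with $|J-J^*|\le\rho$, $|x|\le\rho$ and $0\le\vartheta_1\le1$. All intensities are below $1$, so the power constraint holds. Also
\[
|\mathcal M|\ge c^{-1}(\rho/\kappa)^M(\rho/\zeta)^{2M-1}(K\zeta)^{-1}\ge c^{-1}\rho^{3M}(\kappa R)^M/K.
\]
It remains to show that $H(X|Y)\le c$.

Let $\Phi_z$ be the noiseless flow of $x$ from $0$ to $z$. By (b), the first $K$ iterates of $F$ keep the ball $|x|\le2\rho$ inside $|x|\le3\rho$. By the chain rule and $(1+1/(2K))^K\le2$, their first two derivatives are bounded. Together with (a), this bounds the first two derivatives of $\Phi_z$ on $|x|\le2\rho$. The same is true of $\Phi_z^{-1}$ on the image, because the Jacobian equals $1$. The total increment of $\vartheta_1$ is a sum over at most $K$ cells, so its first two derivatives are $O(K)$. Along these trajectories $1/8\le I_j\le1$.

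Propagate the noisy field $\psi(z)$ back to $0$ with the noiseless equation. Let $(\hat x(z),\hat\vartheta_1(z))$ be the coordinates of the result, for the transmitted $J$. Stop this process when $|\hat x|$ reaches $2\rho$.

The noise adds $\sigma^2dz+\sigma\sqrt{2I_j}\,dW_j'$ to $dI_j$ and $\sigma(2I_j)^{-1/2}dW_j''$ to $d\theta_j$, where $W'$ and $W''$ are real Wiener processes. In the variables $(\vartheta,p)$ this is a diffusion with coefficient $O(\zeta)$ and drift $O(\zeta^2)$. The functions $\hat x$ and $\hat\vartheta_1$ are constant along noiseless trajectories. Hence It\^o's formula gives, for the stopped process,
\begin{equation}\label{errors}
\langle|\hat x(1)-x|^2\rangle\le c\zeta^2,\qquad\langle|\hat\vartheta_1(1)-\vartheta_1|^2\rangle\le cK^2\zeta^2.
\end{equation}

By Chebyshev's inequality, the process stops with probability at most $c\zeta^2/\rho^2\le c\zeta$. This event contributes at most $\ln2+c\zeta\ln|\mathcal M|$ to $H(X|Y)$. The contribution is bounded, since $\ln|\mathcal M|\le c(1+\ln\mu+\ln\zeta^{-1})$ and $\zeta\le\mu^{-\delta/2}$.

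If the process does not stop, the receiver back-propagates $Y$ and recovers $J$ exactly by rounding the intensities. It then knows $\hat x(1)$, and $\hat\vartheta_1(1)$ modulo $2\pi$, and rounds them to the nearest allowed values. By \eqref{errors}, the errors on this event form an integer vector with bounded second moment, when measured in grid steps. Such a vector has bounded entropy.
\end{proof}

\section{Mutual information for achromatic dispersion maps}

\subsection{The ideal cell}

Let $E$ be the space of vectors in $\mathbb R^M$ with zero sum. The $u_j$ are linear coordinates on it. On $E\times E$ define the \emph{drift} and the \emph{kick}
\[
\drift_t(\vartheta,p)=(\vartheta+tp,\,p),\qquad\kick_V(\vartheta,p)=(\vartheta,\,p-\nabla_\vartheta V).
\]
The potential $V$ may depend on $J\in\mathcal B$. A kick is \emph{elementary} if, for some $j$ and some complex $\varphi\in C_c^\infty(U_j)$,
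\begin{equation}\label{elem}
V=g_j\re\big(\varphi(\Delta_j)e^{iu_j}\big).
\end{equation}
A \emph{word} is a finite composition of elementary kicks and of drifts with positive rational lengths. In a \emph{family of words}, the drifts are fixed and each potential is multiplied by a continuous real function of a parameter $a$. The following lemma is proved in Appendix B.

\begin{lemma}\label{l3}
For each $k\ge3$ there are a family of words $\mathsf W_a$, with $a$ in a closed Euclidean ball, and a ball $\mathcal U\subset E\times E$ around the origin, with the following property.

Let $F_a(\cdot\,;J)$ be symplectic maps that depend continuously on $a$ in $C^{k+1}(\mathcal U\times\mathcal B)$. If they are close enough to $\mathsf W_a$ in this norm, uniformly in $a$, then for some $a$ all derivatives of $F_a-\id$ in $(\vartheta,p,J)$ of orders $0,\dots,k$ vanish at $(0,0,J^*)$.

The words begin and end with drifts, and any two kicks are separated by a drift.
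\end{lemma}

Fix $k$ with $(k-2)\delta/4\ge1$. Let $T$ be the total drift length of $\mathsf W_a$, and let $t_l\in(0,T)$ be the positions of its kicks. Let $q$ be a common denominator of these rational numbers.

For a map $F_a$ supplied by the lemma, Taylor's formula applies at distance $O(\rho)$ from $(0,0,J^*)$. There $F_a-\id$ and its first two derivatives are bounded by
\begin{equation}\label{taylor}
c\rho^{k-1}\le c\rho_0\,\rho/\mu\le\rho/(4K).
\end{equation}
The last step uses $K\le c\mu$, and it fixes a small enough $\rho_0$. The constant $c_0$ is chosen afterwards. By \eqref{zero} we may assume $\varepsilon>0$ below.

\subsection{Small total dispersion}

We prove Theorem \ref{t2}. Let the $l$-th kick of $\mathsf W_a$ have the function $\varphi_l$ and the coefficient $c_l(a)$. The function $\varphi_l(\Delta)+\overline{\varphi_l(-\Delta)}$ is the Fourier transform of a real Schwartz function. By truncation we obtain a real $f_l\in C_c^\infty(\mathbb R)$ such that $2\int f_l(s)e^{i\Delta s}ds$ is as close as we wish to $\varphi_l$ in $C^{k+1}[0,1]$. Take $\vartheta^*=0$ and, within a cell,
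\begin{equation}\label{lumped}
B(s)=\kappa\sum_lc_l(a)f_l(s-t_l/\kappa).
\end{equation}
For small $\kappa$ the terms have disjoint supports inside the cell.

On the support of the $l$-th term, replace $\Delta_js$ in \eqref{ham} by $\Delta_j(s-t_l/\kappa)$. This changes nothing on the lattice \eqref{lattice}. It defines a symplectic cell map $F_a(\cdot\,;J)$ on $E\times E$ for every $J\in\mathcal B$.

Let $\kappa\to0$. On each support, the modified Hamiltonian converges with all derivatives to a function that does not depend on $p$. Its flow is the kick with potential
\[
c_l(a)\sum_jg_j\re\Big(2e^{iu_j}\int f_l(s)e^{i\Delta_js}ds\Big).
\]
The flows between the supports converge to the drifts of $\mathsf W_a$. Hence, once the $f_l$ are accurate enough, Lemma \ref{l3} applies to $F_a$ for every small $\kappa$. We take the value $a=a(\kappa)$ that it supplies.

The same convergence, which is uniform in $a$, gives property (a) of Lemma \ref{l2}. For property (b), note that the mean $\bar p$ of the $p_j$ is conserved. Replacing $(J_j,p_j)$ by $(J_j+\kappa\bar p,\,p_j-\bar p)$ changes neither $I$ nor $\Delta$, and it brings $p$ into $E$. So (b) follows from \eqref{taylor}.

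Now choose $\kappa=c_0\rho\sqrt{\varepsilon/\mu}$. If $\kappa\ge1/\mu$ and $c_0$ is small, then
\[
\int_0^1|b|\,dz=\int_0^\mu|B|\,ds\le cK\kappa\le c\mu\kappa^2\le\varepsilon.
\]
If $\kappa<1/\mu$, we use $b=0$. In both cases \eqref{rate} gives
\[
C_1(\varepsilon)\ge\ln R+\frac12\ln\frac\varepsilon\mu-\frac{\ln(1+\varepsilon\mu)}{2M}-\delta\ln\mu-c.
\]
The quantity $C_*$ exceeds the largest of $\ln R+\frac12\ln(\varepsilon/\mu)$, $\ln(R/\mu)$ and $\frac12\ln R$ by at most $\frac12\ln3$. Together with \eqref{zero}, this proves Theorem \ref{t2}.

\subsection{Dispersion that is small at every point}

The map \eqref{lumped} has a small integral but high peaks. To prove Theorem \ref{t3}, we spread each peak into a chirp.

Move each kick of $\mathsf W_a$ from $t_l$ to $t_l+\lambda(\Delta_j-\Delta_j^*)$, where $j=j(l)$ is the index of that kick in \eqref{elem}. The resulting symplectic maps tend to $\mathsf W_a$ as $\lambda\to0$. Fix a small $\lambda>0$ and take $a$ from Lemma \ref{l3}. Call this map $F^0$, extend it to all $p$ by keeping $\bar p$ constant, and absorb $c_l(a)$ into $\varphi_l$.

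Put $u_j^*=-\lambda(\Delta_j-\Delta_j^*)^2/(2\kappa)$. Within a cell, with $t=\kappa s$, put
\begin{align}\label{chirp}
B=\frac{\kappa^{3/2}}{\sqrt{2\pi\lambda}}\sum_l\re\bigg[&e^{i\pi/4}\,\varphi_l\Big(\Delta_{j(l)}^*+\frac{t-t_l}\lambda\Big)\nonumber\\
&\times\exp\Big\{-\frac i\kappa\Big(\Delta_{j(l)}^*(t-t_l)+\frac{(t-t_l)^2}{2\lambda}\Big)\Big\}\bigg].
\end{align}
For small $\lambda$ all terms are supported inside the cell. The following lemma is proved in Appendix C.

\begin{lemma}\label{l4}
For small $\kappa$ and all $J\in\mathcal B$ in \eqref{lattice}, the dispersion map \eqref{chirp} has property (a). Its cell map satisfies $\|F-F^0\|_{C^2}\le c\sqrt\kappa\ln(2/\kappa)$ on $|x|\le1$.
\end{lemma}

Choose $\kappa=c_0\rho(\varepsilon/\mu)^{2/3}$. For small $c_0$ we have $\max|b|\le c\mu\kappa^{3/2}\le\varepsilon$. If $\kappa\ge1/\mu$, then also
\[
cK\sqrt\kappa\ln(2/\kappa)\le c\,c_0^{3/2}\rho^{3/2}\varepsilon\ln(2\mu)\le\rho/4,
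\]
because $\varepsilon\le1$ and $\rho^{1/2}\ln(2\mu)$ is bounded. Together with \eqref{taylor}, this gives (b). If $\kappa<1/\mu$, we again use $b=0$.

Since $\mu\kappa=c_0\rho(\varepsilon^2\mu)^{1/3}$, the bound \eqref{rate} proves Theorem \ref{t3} for $\varepsilon^2\mu\ge1$. For $\varepsilon^2\mu<1$ the theorem follows from \eqref{zero}.

\section{Conclusion}

For the sampled channel \eqref{sde} in the intermediate power range, a total dispersion $\varepsilon$ adds at most $\frac12\ln(1+\varepsilon\mu)$ nats per sample, up to terms of order $\ln\ln\mu$. A gain linear in $\varepsilon\mu$, like the first-order correction of \cite{rg}, therefore cannot persist in this model. The logarithmic gain is attained by maps tuned to $P$ and $M$, up to the factor $1-1/M$ and a loss of $\delta\ln\mu+c(M,\delta)$.

The constants $c(M,\delta)$ come from an existence argument and may be very large, so we claim no gain at practical powers. Under the pointwise constraint, the best coefficient of $\ln P$ lies between $\frac13(1-\frac1M)$ and $\frac12$, and we have not determined it. Nor have we treated the continuous-time channel, or the lower bounds in the limit $M\to\infty$ at fixed power.

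\section{Appendix A}

Here we prove Lemma \ref{l1}. It suffices to treat a fixed $X$. Define
\[
A_0=\sum_jw_j|v_j|^2,\quad A_1=\sum_jw_j^2x_jy_j,\quad A_2=\sum_jw_j^3r_j^2y_j^2,\quad G=\sum_jw_j^2r_j^2y_j^2.
\]
Then $A_0\le|v|^2$, $A_2\le G$ and $|A_1|\le\sqrt{A_0A_2}$. With $t=(z-z_0)/\tau$, put
\begin{equation}\label{Gamma}
\Gamma(z,\psi,v)=tA_0+t^2\Lambda A_1+t^3\Lambda^2A_2\ \ge\ \tfrac12(tA_0+t^3\Lambda^2A_2).
\end{equation}
This is a nonnegative quadratic form in $v$.

To justify the integrations by parts, we first replace $p$ by $p+\epsilon$, which also solves \eqref{fp}. Then $v=\nabla p/(p+\epsilon)$ decays rapidly, and $\langle\cdot\rangle$ means integration against $p+\epsilon$. We let $\epsilon\downarrow0$ at the end, by monotone convergence.

In real coordinates, \eqref{fp} gives
\[
\partial_zv+(\mathcal V\cdot\nabla)v+(D\mathcal V)^Tv=\frac{\sigma^2}4\big(\nabla^2v+2(v\cdot\nabla)v\big).
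\]
Let a dot denote the derivative along $\dot\psi=\mathcal V$, $\dot v=-(D\mathcal V)^Tv$. The transport terms contribute $\langle\dot\Gamma\rangle$ to $d\langle\Gamma\rangle/dz$. After integration by parts, the diffusion terms contribute
\[
-\frac{\sigma^2}4\sum_k\big\langle v_k\Gamma_k+\Gamma_{kv}\cdot\partial_kv+\partial_kv\cdot\Gamma_{vv}\,\partial_kv\big\rangle.
\]
Here $k$ runs over the real coordinates of $\psi$, and subscripts on $\Gamma$ denote partial derivatives. One more integration by parts gives $-\langle v_k\Gamma_k\rangle=\langle\Gamma_{kk}+\Gamma_{kv}\cdot\partial_kv\rangle$. The mixed terms cancel and $\Gamma_{vv}\ge0$, so
\begin{equation}\label{evol}
\frac d{dz}\langle\Gamma\rangle\le\Big\langle\partial_z\Gamma+\dot\Gamma+\frac{\sigma^2}4\sum_k\Gamma_{kk}\Big\rangle.
\end{equation}

\emph{The Kerr term.} It gives $\dot\psi_j=i\mu r_j^2\psi_j$ and $\dot v_j=i\mu(2r_j^2v_j-\psi_j^2\bar v_j)$. Hence $r_j$, $w_j$ and $y_j$ are constant, $\dot x_j=-2\mu r_j^2y_j$, and the derivative of $|v_j|^2$ is $-4\mu x_jy_j$. Thus
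\[
\dot A_0\le4\mu|v|\sqrt G,\qquad\dot A_1=-2\mu G,\qquad\dot A_2=0.
\]
Put $g=t\Lambda\sqrt G$ and use $\mu\tau=4\Lambda$. We obtain
\[
\tau(\partial_z\Gamma+\dot\Gamma_{\rm Kerr})\le(|v|^2+2g|v|+3g^2)+(16g|v|-8g^2)\le18|v|^2.
\]

\emph{The dispersion term.} It gives $\dot\psi_j=ib(\psi_{j+1}+\psi_{j-1})$ and the same equation for $v$. We have $\frac12\le w_{j\pm1}/w_j\le2$ and $|\dot w_j|\le6|b|w_j$. Put $\chi_j=\sqrt{w_j}\,\psi_j$ and $\omega_j=\sqrt{w_j}\,v_j$. Then $|\chi_j|\le1$, $|\dot\chi_j|\le c|b|$ and $|\dot\omega|\le c|b||\omega|$. In these variables
\[
A_0=|\omega|^2,\quad A_1=\sum_j\re(\bar\chi_j\omega_j)\im(\bar\chi_j\omega_j),\quad A_2=\sum_j|\chi_j|^2(\im\bar\chi_j\omega_j)^2.
\]
Therefore $|\dot A_0|+|\dot A_1|\le c|b|A_0$ and $|\dot A_2|\le c|b|\sqrt{A_0A_2}$. By \eqref{Gamma}, $|\dot\Gamma_{\rm disp}|\le c\Lambda|b|\,\Gamma$.

\emph{The noise term.} The function $S_j=1/w_j$ satisfies $|\nabla S_j|^2\le4S_j$, $0\le\nabla^2S_j\le12$ and $r_j^2\le S_j$. The coefficients of the $j$-th term of $A_m$ are $w_j^{m+1}$ times homogeneous polynomials of degree $2m$ in $\psi_j,\bar\psi_j$. Their Laplacians are therefore bounded by $cw_j$. Hence $\sum_k\Gamma_{kk}\le c\Lambda^2tA_0\le c\Lambda^2\Gamma$.

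Inserting the three estimates into \eqref{evol}, we get
\[
\frac d{dz}\langle\Gamma\rangle\le\frac{18}\tau\langle|v|^2\rangle+c(\Lambda|b|+\sigma^2\Lambda^2)\langle\Gamma\rangle.
\]
The last coefficient has a bounded integral over $[z_0,z_1]$, and $\Gamma=0$ at $z_0$. Gronwall's inequality and \eqref{Gamma} at $t=1$ prove the lemma.

\section{Appendix B}

Here we prove Lemma \ref{l3}. Convergence means convergence of all derivatives in $(\vartheta,p,J)$ on compact sets, uniformly in $a$. Call a family of maps \emph{attainable} if it is a limit of families of words. Compositions, limits and continuous reparametrizations of attainable families are attainable.

We consider smooth potentials that are $2\pi$-periodic in each $u_j$. Let $\mathcal C$ be the set of those $V$ for which the family $(\kick_{aV})_{0\le a\le1}$ is attainable. Since $\kick_V\kick_{V'}=\kick_{V+V'}$, this is a closed convex cone. So $\mathcal L=\mathcal C\cap(-\mathcal C)$ is a closed linear space. It contains the potentials \eqref{elem} and all functions of $J$ alone. For $V\in\mathcal L$, the family $\kick_{c(a)V}$ is attainable for every continuous function $c$, as one sees by splitting $c$ into its positive and negative parts.

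\medskip
\emph{Step 1: if $V\in\mathcal L$, then $|\nabla V|^2\in\mathcal C$.} Put $\lambda=\sqrt{2a/t}$. The map $\kick_{-\lambda V}\drift_t\kick_{\lambda V}$ sends $(\vartheta,p)$ to
\[
\vartheta'=\vartheta+tp-t\lambda\nabla V(\vartheta),\qquad p'=p+\lambda\big(\nabla V(\vartheta')-\nabla V(\vartheta)\big).
\]
Let $t\to0$ through rational values. By Taylor's formula the map converges to $(\vartheta,\,p-a\nabla|\nabla V|^2)$.

\medskip
\emph{Step 2: products.} For a nonzero $n\in E\cap\mathbb Z^M$, let $\mathcal A_n$ be the set of smooth complex functions $h(J)$ such that the real and imaginary parts of $he^{in\cdot\vartheta}$ lie in $\mathcal L$. This is a closed complex linear space. We claim that
\begin{equation}\label{prod}
\mathcal A_n\mathcal A_{n'}\subset\mathcal A_{n+n'}\qquad\text{if }n\cdot n'\ne0\text{ and }n+n'\ne0.
\end{equation}
Let $f=he^{in\cdot\vartheta}$ and $f'=h'e^{in'\cdot\vartheta}$, with $h\in\mathcal A_n$ and $h'\in\mathcal A_{n'}$. Since $\nabla\re f=-n\im f$, Step 1 puts $(\im f)^2$ in $\mathcal C$. Likewise $(\re f)^2\in\mathcal C$. Their sum depends only on $J$, so both lie in $\mathcal L$. The same holds for $f'$. Next,
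\[
|\nabla\re(f\pm f')|^2=|n|^2(\im f)^2+|n'|^2(\im f')^2\pm2\,(n\cdot n')\im f\im f'
\]
lies in $\mathcal C$ for both signs. Hence $\im f\im f'\in\mathcal L$. Multiplying $f$ or $f'$ by $i$ gives the other three products of real and imaginary parts. This proves \eqref{prod}.

\medskip
\emph{Step 3: $\mathcal L$ contains every smooth periodic potential.} Write $u_j=\alpha_j\cdot\vartheta$. The $\alpha_j$ form a basis of $E\cap\mathbb Z^M$. We have $\alpha_j\cdot\alpha_{j+1}=-1$, and $\alpha_i\cdot\alpha_j=0$ for $|i-j|>1$. By \eqref{elem}, $\mathcal A_{\pm\alpha_j}$ contains $g_j\varphi(\Delta_j)$ for every smooth $\varphi$.

Call $n=\sum m_j\alpha_j$ \emph{full} if all $m_j\ne0$. For full $n$, the space $\mathcal A_n$ contains a positive function. To obtain it, use \eqref{prod} first to form each $m_j\alpha_j$, and then to add these vectors in the order $j=1,2,\dots$.

Suppose that $n\cdot\alpha_j\ne0$, and choose $\alpha=\pm\alpha_j$ with $n\cdot\alpha>0$. By \eqref{prod} we may pass from $n$ to $n+\alpha$ and back. So $\mathcal A_n$ is stable under multiplication by $g_j^2\varphi(\Delta_j)$.

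Call a full $n$ \emph{regular} if $n\cdot\alpha_j\ne0$ for all $j$. For regular $n$, the space $\mathcal A_n$ contains a fixed positive function times every polynomial in $g_1^2,\Delta_1,\dots,\Delta_{M-1}$. These are smooth coordinates on $\mathcal B$, so $\mathcal A_n=C^\infty(\mathcal B)$.

A regular vector $n_0$ exists, since only finitely many hyperplanes must be avoided. Given any $n\ne0$, take a large integer $m$. Then $n-mn_0$ is full and is not orthogonal to the regular vector $mn_0$. By \eqref{prod}, $\mathcal A_n=C^\infty(\mathcal B)$. Expansion in a Fourier series completes this step.

\medskip
\emph{Step 4: an attainable family through the identity.} For the moment, allow kicks with polynomial potentials. With $V_0=|\vartheta|^2/2$, the map
\[
\mathsf R=\kick_{V_0}\drift_1\kick_{V_0}:\ (\vartheta,p)\mapsto(p,-\vartheta)
\]
satisfies $\mathsf R^{-1}=\mathsf R^3$. Thus both $\mathsf R$ and its inverse use only forward drifts.

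Consider a linear form $\ell=d\cdot\vartheta+e\cdot p$ with $e\ne0$. Choose a symmetric operator $A$ on $E$ with $Ae=d$. Let $\mathsf L$ be the kick $p\mapsto p+A\vartheta$ followed by $\mathsf R$. Then $\ell=(e\cdot\vartheta)\circ\mathsf L$. For any polynomial $h(J)$, the time-$a$ flow of the Hamiltonian $h\ell^m$ is therefore $\mathsf L^{-1}\kick_{aV}\mathsf L$ with $V=h\,(e\cdot\vartheta)^m$. This is a composition of polynomial kicks and unit forward drifts.

Let $\mathcal P$ be the space of polynomials in $(\vartheta,p,J-J^*)$ of degree at most $k+1$ that vanish when $\vartheta=p=0$. The $m$-th powers of an open set of linear forms span all homogeneous polynomials of degree $m$. So $\mathcal P$ has a basis $H_1,\dots,H_D$ of Hamiltonians of the form $h\ell^m$. Let $\mathsf W_a^0$ be the composition of their flows for the times $a_1,\dots,a_D$. Then $\mathsf W^0_0=\id$.

If $a$ and $\mathcal U$ are small, all intermediate points of this composition satisfy $|u_j|<1$. In that region each polynomial potential coincides with a smooth periodic one. By Step 3, $\mathsf W_a^0$ coincides on $\mathcal U\times\mathcal B$ with an attainable family.

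\medskip
\emph{Step 5: exact cancellation.} A symplectic map $F:(\vartheta,p)\mapsto(\vartheta',p')$ close to the identity has, near the origin, a unique generating function $S(\vartheta,p',J)$ with
\[
\vartheta'=\vartheta+\partial_{p'}S,\qquad p'=p-\partial_\vartheta S,\qquad S(0,0,J)=0.
\]
Let $\Theta(F)\in\mathbb R^D$ be the coordinates, in the basis $H_i$, of the Taylor polynomial of $S$ of degree $k+1$ at $(0,0,J^*)$. By the implicit function theorem, $\Theta$ is continuous in the $C^{k+1}$ norm. If $\Theta(F)=0$, then $F-\id$ vanishes to order $k$ at $(0,0,J^*)$.

To first order in $a$, the generating function of $\mathsf W_a^0$ is $\sum a_iH_i$. Hence $\Theta(\mathsf W_a^0)=a+O(|a|^2)$. Fix a small $a_0$ such that $|\Theta(\mathsf W_a^0)-a|\le a_0/4$ for $|a|\le a_0$. By Step 4, some family of words close to $\mathsf W^0_a$ satisfies $|\Theta(\mathsf W_a)-a|<a_0/2$. This remains true after we insert very short drifts at both ends and between the kicks.

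Any family $F_a$ close enough to $\mathsf W_a$ satisfies $|\Theta(F_a)-a|\le a_0$. Then $a\mapsto a-\Theta(F_a)$ is a continuous map of the ball $|a|\le a_0$ into itself. By Brouwer's theorem it has a fixed point, and there $\Theta(F_a)=0$.

\section{Appendix C}

Here we prove Lemma \ref{l4}. Define
\[
P_j(t)=\frac2\kappa\int_0^{t/\kappa}B(s)e^{i(\Delta_js+u_j^*)}ds,\qquad U(t,\vartheta)=\sum_jg_j\re\big(P_j(t)e^{iu_j}\big).
\]
Write each real part in \eqref{chirp} as half the sum of an expression and its conjugate. By \eqref{lattice}, $e^{i\Delta_jt_l/\kappa}=1$. After we complete the square, the unconjugated $l$-th term contributes to $P_j(t)$ the amount
\[
\frac{e^{i\pi/4}\,e^{iu_j^*+iy_*^2/(2\lambda\kappa)}}{\sqrt{2\pi\lambda\kappa}}\int_{-\infty}^{t-t_l}f(y)\,e^{-i(y-y_*)^2/(2\lambda\kappa)}dy.
\]
Here $f(y)=\varphi_l(\Delta_{j(l)}^*+y/\lambda)$ and $y_*=\lambda(\Delta_j-\Delta_{j(l)}^*)$.

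Write $f(y)=f(y_*)+(y-y_*)f_1(y)$. The function $f_1$ tends to zero at infinity and has an integrable derivative, so one integration by parts bounds its contribution by $c\sqrt\kappa$. The value $f(y_*)=\varphi_l(\Delta_j)$ vanishes unless $j=j(l)$. In that case $u_j^*$ cancels the phase $y_*^2/(2\lambda\kappa)$, and the Fresnel integral gives
\[
\varphi_l(\Delta_j)\,\mathbf 1_{\{t>t_l+y_*\}}+O\Big(\min\Big\{1,\frac{\sqrt\kappa}{|t-t_l-y_*|}\Big\}\Big).
\]
The conjugated term is treated in the same way, with $-\Delta_j$ in place of $\Delta_j$. It is $O(\sqrt\kappa)$, because $\varphi_l(-\Delta_j)=0$.

Let $P_j^0$ be the sum of these step functions, and let $U^0$ be the corresponding potential. The jumps of $U^0$ are exactly the potentials of the kicks of $F^0$, at their shifted positions. We have shown that $P$ is bounded and that
\begin{equation}\label{fresnel}
|P(T)-P^0(T)|+\int_0^T|P-P^0|\,dt\le c\sqrt\kappa\ln(2/\kappa).
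\end{equation}

Since $\sqrt{I_jI_{j+1}}=g_j+O(\kappa|p|)$, the equations of \eqref{ham} read
\[
\frac{d\vartheta}{dt}=p+O(|B|/\kappa),\qquad\frac{dp}{dt}=-\partial_t\nabla U+O(|B|/\kappa).
\]
On bounded sets the remainders obey the same bounds after two differentiations in $(\vartheta,p)$. Substitute $\tilde p=p+\nabla U(t,\vartheta)$, and let $U''$ be the Hessian in $\vartheta$. Then
\begin{equation}\label{avg}
\frac{d\vartheta}{dt}=\tilde p-\nabla U+O(|B|/\kappa),\qquad\frac{d\tilde p}{dt}=U''(\tilde p-\nabla U)+O(|B|/\kappa).
\end{equation}

Suppose that we drop the remainders and replace $U$ by $U^0$. Then $\tilde p-\nabla U^0$ is constant between the jumps and receives the prescribed kick at each jump. This system therefore produces exactly $F^0$.

We have $\int_0^T|B|\,dt/\kappa\le c\sqrt\kappa$. By this and \eqref{fresnel}, the two vector fields differ by at most $c\sqrt\kappa\ln(2/\kappa)$ in the norm of $L^1([0,T];C^2)$ on bounded sets. The limiting field has bounded derivatives of all orders in $(\vartheta,\tilde p)$ there. Apply Gronwall's inequality to \eqref{avg} and to its first two variational equations. It gives the same bound for the difference of the flows in $C^2$, uniformly in $t$.

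Finally we return from $\tilde p$ to $p$. Boundedness of $P$ gives property (a), and the bound on $P(T)-P^0(T)$ gives the estimate for $F-F^0$.

\end{document}
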